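# Sharp thresholds for the exponential weight in fully distributed consensus control of stochastic multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully distributed consensus protocol can be accelerated by multiplying its gain adaptation law by $e^{\gamma t}$. This work determines how large $\gamma$ may be. We consider identical, mean square stabilizable linear agents with a common multiplicative noise and Riccati-based feedback, on any directed graph with a spanning tree. Consensus is exponential, almost surely and in mean square, for every $\gamma>0$. The limit on $\gamma$ comes from the input. Let $\nu_0$ and $\nu_3$ be the almost sure and $L^3$ decay rates of the part of the zero dynamics that the noise couples into the fed-back output. The input tends to zero almost surely if $0<\gamma<6\nu_0$. If $\gamma>6\nu_0$, it is unbounded with probability tending to one as the initial state is scaled up in almost any direction. For $\gamma>0$, the expected control energy is finite for all initial states if and only if $\gamma<6\nu_3$, and for some agents no $\gamma>0$ qualifies. Both thresholds are independent of the graph and are infinite without noise. Feeding back the logarithm of the adaptive gain removes both thresholds and keeps the guaranteed consensus rates.

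## I. Introduction

Adaptive coupling gains allow a multi-agent system (MAS) to reach consensus without knowledge of the Laplacian spectrum. Such fully distributed protocols were designed for undirected graphs in [2] and, with an auxiliary state-dependent gain, for directed graphs in [3]. Deterministic results for directed networks without an auxiliary gain can be found in [4], [5].

Time-varying weights in the adaptation law are a classical way to enforce exponential convergence. Exponential high-gain adaptive stabilization was studied in [6], [7], and time-varying adaptation gains were used for exponential regulation in [8]. These works are deterministic. Under multiplicative noise, high-gain feedback can behave differently in the almost sure (a.s.) and mean square (m.s.) senses, as shown for constant gains in [9].

The closest work is that of Hou, Zong and He [1], who build on [10]. For stochastic MASs on connected undirected graphs, they weight the adaptation law by $e^{\gamma t}$. With $P$ the solution of a stochastic Riccati equation, they obtain a.s. and m.s. consensus at rate $1/(2\lambda_{\max}(P))$, with a pathwise bounded input, when
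$$\frac1{\lambda_{\max}(P)}\le\gamma<\frac{3}{2\lambda_{\max}(P)}.$$
Their simulations show faster convergence as $\gamma$ increases.

This suggests a question that, to our knowledge, has not been studied: *what actually fails when $\gamma$ is increased further, and at which value?* The difficulty is that the gains can then diverge exponentially, possibly at different speeds in different agents. The input becomes the product of a diverging gain and a vanishing, rapidly fluctuating error. Arguments that bound the gains cannot decide whether this product is bounded.

The contributions, for the agents of [1] on any directed graph with a spanning tree, are the following.

i) Exponential a.s. and m.s. consensus is proved for every $\gamma>0$, without an auxiliary gain. The exponents of the disagreement, the gains and the input are bounded in terms of the zero dynamics of one agent.

ii) The input has the pathwise threshold $\gamma=6\nu_0$ and the expected-energy threshold $\gamma=6\nu_3$. Above them, its exact exponent is found for large initial states in almost every direction (with probability tending to one in the pathwise case). In particular, the constant $3/2$ above can be replaced by $3$, and by no larger constant. On the other hand, the expected energy can be infinite throughout the window of [1].

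iii) A logarithmic gain keeps the guaranteed consensus rates and makes the input decay at those rates for every $\gamma>0$.

Section II formulates the problem. Section III proves global existence and moment estimates. Section IV contains the main results, Section V gives examples, and Section VI concludes.

**Notations:** $|\cdot|$ is the Euclidean or operator norm, $a^+=\max\{a,0\}$, and $f^*(t)=\sup_{s\le t}|f(s)|$. For $p>0$, let $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and
$$\chi_p(f)=\limsup_{t\to\infty}\tfrac1t\log\|f(t)\|_p,\qquad \chi_0(f)=\limsup_{t\to\infty}\tfrac1t\log|f(t)|.$$
Bounds on $\chi_0$ are meant a.s. For a random sequence, $[X]_{p,a}=\sup_{k\ge1}e^{-ak}\|X(k)\|_p$. By the Markov inequality and the Borel–Cantelli lemma, $[X]_{p,a}<\infty$ implies $\chi_0(X)\le a$. An Itô differential is written $dV=\mathfrak LV\,dt+\mathfrak DV\,dw$. BDG refers to the Burkholder–Davis–Gundy inequality $\|M^*\|_p\le K_p\|\langle M\rangle^{1/2}\|_p$, valid for all $p>0$ and all continuous local martingales starting at zero [11]. The positive constants $K,\kappa$ may change from line to line. Unless stated otherwise, they do not depend on time, on stopping times or on $x(0)$.

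## II. Problem Formulation

Consider $N\ge2$ agents
$$dx_i=(Ax_i+Bu_i)\,dt+Cx_i\,dw,\qquad x_i\in\mathbb R^n,\tag{1}$$
where $B\ne0$, $w$ is a scalar $\{\mathcal F_t\}$-Brownian motion, and $x(0)$ is deterministic. The graph has weights $a_{ij}\ge0$ and Laplacian $\mathcal L$, and it contains a directed spanning tree. Connected undirected graphs are included. Let $\xi_i=\sum_ja_{ij}(x_i-x_j)$. Symbols without an agent index denote stacked vectors. Since $\ker\mathcal L=\operatorname{span}\{\mathbf 1_N\}$, the quantities $|\xi|$ and $\max_{i,j}|x_i-x_j|$ are comparable.

We assume throughout that
$$A^TP+PA-PBB^TP+C^TPC+I_n=0\tag{2}$$
has a solution $P>0$. This is equivalent to m.s. stabilizability of one agent [12]. The protocol is
$$u_i=-\phi(c_i)B^TP\xi_i,\qquad \dot c_i=e^{\gamma t}|B^TP\xi_i|^2,\tag{3}$$
with $\gamma\ge0$ and fixed $c_i(0)>0$. The *linear gain* $\phi(c)=c$ gives the weighted protocol of [1]. We also consider the *logarithmic gain* $\phi(c)=\log(1+c)$.

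Let $m=\operatorname{rank}B$. Choose $T$ with $T^TT=P$ and $TBB^TT^T=\operatorname{diag}(D,0)$, where $D\in\mathbb R^{m\times m}$ is positive and diagonal. Partition accordingly:
$$TAT^{-1}=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad TCT^{-1}=\begin{bmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{bmatrix}.$$
Let $\mathcal N$ be the largest subspace of $\ker C_{12}$ that is invariant under $A_{22}$ and $C_{22}$. Let $\Pi$ have orthonormal rows and kernel $\mathcal N$. There are then matrices $\bar A,\bar C,H$ with
$$\Pi A_{22}=\bar A\Pi,\qquad \Pi C_{22}=\bar C\Pi,\qquad C_{12}=H\Pi.$$

**Definition II.1.** The *zero dynamics* and its *noise-visible part* are
$$d\Phi=A_{22}\Phi\,dt+C_{22}\Phi\,dw,\qquad d\bar\Phi=\bar A\bar\Phi\,dt+\bar C\bar\Phi\,dw,$$
both started at the identity. For $p\ge0$, their decay rates are $\mu_p=-\chi_p(\Phi)$ and $\nu_p=-\chi_p(\bar\Phi)$. A zero-dimensional system has rate $+\infty$.

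These rates do not depend on the graph. If $(C_{12},A_{22})$ is observable, then $\nu_p=\mu_p$. The general properties in the next lemma are standard; see [13], [14].

**Lemma II.1.** In positive dimension, the rates are finite, deterministic and given by true limits. They are continuous and nonincreasing in $p\in[0,\infty)$. For $p>0$ and integers $k\ge0$, we have $\|\Phi(k)\|_p\ge e^{-\mu_pk}$ and $\|\bar\Phi(k)\|_p\ge e^{-\nu_pk}$. Moreover, $\nu_p\ge\mu_p$ and $\mu_2\ge1/(2\lambda_{\max}(P))$.

*Proof.* The variables $\sup_{t\le1}|\Phi(t)^{\pm1}|$ have all moments. Submultiplicativity and the Furstenberg–Kesten theorem give the limits, with
$$-\mu_p=\inf_k\tfrac1k\log\|\Phi(k)\|_p,\qquad-\mu_0=\inf_k\tfrac1k\mathbb E\log|\Phi(k)|.$$
Monotonicity follows, and exchanging the infima over $p$ and $k$ gives continuity at $0$. Convexity of $p\mapsto-p\mu_p$ gives continuity elsewhere. The same applies to $\bar\Phi=\Pi\Phi\Pi^T$, and this formula gives $\nu_p\ge\mu_p$. Finally, the lower right block of (2) in the new coordinates yields
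$$A_{22}^T+A_{22}+C_{22}^TC_{22}+C_{12}^TC_{12}\le-I/\lambda_{\max}(P).$$
The bound on $\mu_2$ follows from the Itô formula. ∎

Write $e^{\gamma t/2}T\xi_i=(y_i,z_i)$ with $y_i\in\mathbb R^m$. Put $\bar z_i=\Pi z_i$, $v_i=\phi(c_i)y_i$ and $g=\sum_ic_i$. The closed loop satisfies
$$dy=[-(\mathcal L\otimes D)v+b]\,dt+h\,dw,\qquad\dot c_i=y_i^TDy_i,\tag{4}$$
$$dz_i=[(A_{22}+\tfrac\gamma2I)z_i+A_{21}y_i]\,dt+[C_{22}z_i+C_{21}y_i]\,dw,\tag{5}$$
where $b_i=(A_{11}+\frac\gamma2I)y_i+A_{12}z_i$ and $h_i=C_{11}y_i+H\bar z_i$. In particular,
$$\int_0^t|y|^2ds\le Kg(t),\qquad|u|\le Ke^{-\gamma t/2}|v|.\tag{6}$$
For $l\le m$, the vector $y^l=(y_{1l},\dots,y_{Nl})^T$ lies in $\operatorname{Im}\mathcal L$, and so do $b^l$ and $h^l$. Finally, define
$$\alpha_p=\Big(\frac\gamma2-\mu_p\Big)^+,\qquad\beta_p=\max\Big\{0,\ \frac\gamma2-\nu_p,\ \frac{\gamma-2\mu_{2p/3}}3\Big\}.$$
By Lemma II.1, both are continuous in $p\ge0$, and $\beta_p\le\alpha_p$.

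## III. Existence and Uniqueness of the Solution and Moment Estimates

The equation for $(x,c)$ has locally Lipschitz coefficients, so it has a unique maximal solution. We use two families of Lyapunov functions. The first is dissipative but increases with the gains. The second does not involve the gains and is nearly nonincreasing under the feedback.

**Lemma III.1.** Let $\phi$ be either gain.

(i) For each even $r\ge2$ there are $\pi_i>0$ such that $V_r=\sum_{i,l}\pi_i\phi(c_i)^{r-1}y_{il}^r$ satisfies $|\mathfrak DV_r|\le K|v|^{r-1}|h|$ and
$$\mathfrak LV_r\le-\kappa|v|^r+K|v|^{r-1}|b|+K|v|^{r-2}\Big(|y|^2\sum_i\tfrac{d}{dt}\phi(c_i)+\phi(g)|h|^2\Big).\tag{7}$$

(ii) For each even $q\ge2$ there is a smooth function $W_q$ of $y$ with $\kappa(1+|y|^2)\le W_q\le K(1+|y|^2)$, $|\mathfrak DW_q|\le K|y||h|$ and
$$\mathfrak LW_q\le K\big(q^{-1}\phi(g)|y|^2+|y||b|+q|h|^2\big).\tag{8}$$
The constants in (ii) do not depend on $q$.

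*Proof.* (i) Order the nodes so that
$$\mathcal L=\begin{bmatrix}\mathcal L_{11}&0\\\mathcal L_{21}&\mathcal L_{22}\end{bmatrix},$$
where $\mathcal L_{11}$ belongs to the strongly connected root component $\mathcal R$ and $\mathcal L_{22}$, if present, is a nonsingular $M$-matrix. There are positive vectors $\pi',\pi''$ with $\pi'^T\mathcal L_{11}=0$ and $\pi''^T\mathcal L_{22}=\mathbf 1^T$. Since $\sum_{i\in\mathcal R}\pi_i'y_{il}=0$, each $v^l$ lies in the closed cone
$$\mathcal C=\{\mathsf v\in\mathbb R^N:\min_{i\in\mathcal R}\mathsf v_i\le0\le\max_{i\in\mathcal R}\mathsf v_i\}.$$

By strict convexity, $r\mathsf v_i^{r-1}(\mathsf v_i-\mathsf v_j)\ge\mathsf v_i^r-\mathsf v_j^r$, with equality only if $\mathsf v_i=\mathsf v_j$. Hence $\sum_{i\in\mathcal R}\pi'_i\mathsf v_i^{r-1}(\mathcal L\mathsf v)_i\ge0$, with equality only if $\mathsf v$ is constant on $\mathcal R$. On $\mathcal C$ that constant is zero. By compactness and homogeneity, the sum is therefore at least $\kappa\sum_{i\in\mathcal R}\mathsf v_i^r$ on $\mathcal C$. The same convexity inequality gives
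$$r\sum_{i\notin\mathcal R}\pi''_i\mathsf v_i^{r-1}(\mathcal L\mathsf v)_i\ge\sum_{i\notin\mathcal R}\mathsf v_i^r-K\sum_{i\in\mathcal R}\mathsf v_i^r.$$
Taking $\pi=(\Lambda\pi',\pi'')$ with $\Lambda$ large, we get $\sum_i\pi_i\mathsf v_i^{r-1}(\mathcal L\mathsf v)_i\ge\kappa|\mathsf v|^r$ on $\mathcal C$. The Itô formula and (4) now give (i).

(ii) For $\mathsf y=\mathcal L\mathsf x$, the differences $\delta_{ij}=\mathsf x_i-\mathsf x_j$ form an injective linear function of $\mathsf y\in\operatorname{Im}\mathcal L$. Put
$$S(\mathsf y)=1+\sum_{i,j}\delta_{ij}^q,\qquad W_q=\sum_lS(y^l)^{2/q}.$$
Then $W_q$ is comparable to $1+|y|^2$, uniformly in $q$. Since $|\delta_{ij}|^{q-2}\le S^{1-2/q}$, the gradient of $S^{2/q}$ with respect to $\delta$ has norm at most $2|\delta|$, and its Hessian is at most $2(q-1)I$. This accounts for the terms containing $b$ and $h$.

The feedback term for $y^l$ is generated by the motion $\dot{\mathsf x}_i=D_{ll}\phi(c_i)\sum_{i'}a_{ii'}(\mathsf x_{i'}-\mathsf x_i)$. Along this motion, convexity gives
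$$\dot S=2D_{ll}\sum_{i,i',j}\phi(c_i)a_{ii'}\,q\,\delta_{ij}^{q-1}(\delta_{i'j}-\delta_{ij})\le K\phi(g)\sum_{i,j}\delta_{ij}^q.$$
Multiplying by $\frac2qS^{2/q-1}$ yields the first term of (8). ∎

**Lemma III.2.** Let $\tau$ be a bounded stopping time up to which the solution is bounded by a constant. Put $F=(1+|x(0)|)^2+\int_0^\tau(|y||b|+|h|^2)\,dt$. For either gain and every $p>0$,
$$\big\|g(\tau)\phi(g(\tau))+y^*(\tau)^2\big\|_p\le K\|F\|_p.$$

*Proof.* Let $\hat\phi=\phi(g(\tau))\ge\phi(g(0))>0$. The function $\phi$ is increasing and concave with $\phi(0)=0$, and some $c_i(\tau)$ is at least $g(\tau)/N$. Therefore
$$\int_0^\tau|v|^2dt\ge\kappa\sum_i\int_{c_i(0)}^{c_i(\tau)}\phi(c)^2dc\ge\kappa g(\tau)\hat\phi^2-K.$$
The martingale part of $V_2$ is $\int\phi(g)\,dM_1$, where $|\mathfrak DM_1|\le K|y||h|$. As $\phi(g)$ is nondecreasing, integration by parts bounds its value at $\tau$ by $2\hat\phi M_1^*(\tau)$. Integrating (7) with $r=2$ and dividing by $\hat\phi$, we get, at time $\tau$,
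$$g\hat\phi\le K(F+y^{*2}+M_1^*).$$
Integrating (8) gives
$$y^{*2}\le K(q^{-1}g\hat\phi+qF+M_2^*),\qquad|\mathfrak DM_2|\le K|y||h|.$$
For a fixed, sufficiently large $q$, these imply $g\hat\phi+y^{*2}\le K(F+M_1^*+M_2^*)$. By BDG,
$$\|M_1^*+M_2^*\|_p\le K\|y^*F^{1/2}\|_p\le\epsilon\|y^{*2}\|_p+K_\epsilon\|F\|_p.$$
Choosing $\epsilon$ small proves the claim. ∎

Let $\Psi(t,s)=e^{\gamma(t-s)/2}\Phi(t)\Phi(s)^{-1}$, acting on stacked vectors agent by agent, and set
$$Z(k)=\sum_{j=0}^{k-1}\sup_{j\le t\le j+1}|z(t)|,\qquad\eta_k=\sup_{k\le t\le k+1}|z(t)-\Psi(t,k)z(k)|.$$
Define $\bar\Psi$ and $\bar Z$ in the same way from $\bar\Phi$ and $\bar z$. Note that $Z(k)$ dominates both $z^*(k)$ and $(\int_0^k|z|^2dt)^{1/2}$.

**Lemma III.3.** Let $z$ solve (5) with $y$ replaced by a progressively measurable process $f$, and suppose that $\mathsf f(k)=(\int_0^k|f|^2dt)^{1/2}$ is a.s. finite. For every $p>0$, we have $\|\eta_k\|_p\le K\|\mathsf f(k+1)\|_p$ and
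$$[Z]_{p,a}\le K(|z(0)|+[\mathsf f]_{p,a})\quad\text{if }a>(\gamma/2-\mu_p)^+.$$
The same bound holds for $\bar Z$ if $a>(\gamma/2-\nu_p)^+$.

*Proof.* The process $e(t)=z(t)-\Psi(t,k)z(k)$ solves the forced equation with $e(k)=0$. On an interval $[s,s+\Delta]\subset[k,k+1]$, BDG gives, after localization,
$$\|\sup|e|\|_p\le K\big(\|e(s)\|_p+\sqrt\Delta\,\|\sup|e|\|_p+\|\mathsf f(k+1)\|_p\big).$$
Choose $\Delta$ small and iterate to obtain the first claim.

Next, take $\gamma/2-\mu_p<a'<a$ and $\bar p=\min\{p,1\}$. Expand $z$ into its free motion and the propagated errors from the unit intervals. Since $\Psi(\cdot,j+1)$ is independent of $\mathcal F_{j+1}$,
$$\Big\|\sup_{[k,k+1]}|z|\Big\|_p^{\bar p}\le Ke^{\bar pa'k}|z(0)|^{\bar p}+K\sum_{j=0}^ke^{\bar pa'(k-j)}\|\eta_j\|_p^{\bar p}.$$
Summing geometric series proves the bound on $Z$. Applying $\Pi$ to (5) gives the bound on $\bar Z$ in the same way. ∎

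**Theorem III.1.** For either gain and every $\gamma\ge0$, the system (1), (3) has a unique global solution. Let $\varrho=1+|x(0)|$ and $p>0$. Then
$$[g^{1/2}]_{p,a}+[y^*]_{p,a}+[Z]_{p,a}\le K\varrho\qquad(a>\alpha_p).\tag{9}$$
For the linear gain, moreover,
$$[g]_{p,a}+[y^*]_{p,a}+[Z^{2/3}]_{p,a}+[\bar Z]_{p,a}\le K\varrho\qquad(a>\beta_p),\tag{10}$$
$$\|\eta_k\|_p\le K\varrho^{1/2}e^{ak/2}\qquad(a>\beta_p).\tag{11}$$

*Proof.* Let $\tau$ be the first time at which $t+|x|+g$ reaches a given large level. Stop $g$ and $y^*$ at $\tau$, and form $Z,\bar Z$ from (5) with forcing $f=y\mathbf 1_{[0,\tau]}$. Then $\mathsf f\le Kg^{1/2}$ by (6). At time $\min\{k,\tau\}$ we have $F\le K(\varrho^2+g+g^{1/2}Z+\bar Z^2)$. Abbreviate $[\cdot]=[\cdot]_{p,a}$. Lemma III.2 with exponent $p/2$ gives
$$[(g\phi(g))^{1/2}]+[y^*]\le K\big(\varrho+[g^{1/2}]+[g^{1/4}Z^{1/2}]+[\bar Z]\big).\tag{12}$$
The left side is finite because of the stopping.

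*Step 1:* Let $a>\alpha_p$. By Lemma III.3, the right side of (12) is at most $K(\varrho+[g^{1/2}])$. Since $\phi$ is unbounded, $g^{1/2}\le\epsilon(g\phi(g))^{1/2}+K_\epsilon$. This proves (9) for the stopped quantities.

*Step 2:* Let $\phi(c)=c$ and $a>\beta_p$. Young's inequality gives $g^{1/2}+g^{1/4}Z^{1/2}\le\epsilon g+K_\epsilon(1+Z^{2/3})$. Lemma III.3 gives
$$[Z^{2/3}]=[Z]_{2p/3,\,3a/2}^{2/3}\le K(\varrho+[g]^{1/3}),\qquad[\bar Z]\le K(\varrho+[g]^{1/2}).$$
Thus $[g]+[y^*]\le K(\varrho+[g]^{1/3}+[g]^{1/2})$, which proves (10) for the stopped quantities.

*Step 3:* While $g$ stays below a fixed level, $x$ solves a linear equation with bounded coefficients. Hence an explosion would force $g\to\infty$ in finite time, and Step 1 excludes this. Letting the stopping level tend to infinity gives (9) and (10) by Fatou's lemma. Finally, (11) follows from (10) and Lemma III.3. ∎

**Remark III.1.** By (11), the feedback perturbs the zero dynamics by a term that grows only like the square root of the initial state, and at most at half the exponent $\beta_p$. This is the basis of the lower bounds below.

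## IV. Thresholds for the Exponential Weight

### A. Guaranteed rates under the linear gain

The bound $|v|\le g|y|$ and (10) give $v$ an exponent of at most $2\beta_0$. The next lemma lowers the factor $2$ to $3/2$, which will turn out to be sharp.

**Lemma IV.1.** Let $\phi(c)=c$ and $\Theta(t)=t+g(t)+y^*(t)+b^*(t)^{2/3}+h^*(t)$. For all $p,\delta>0$ there is $K$, which may depend on $x(0)$, such that
$$\mathbb E\,v^*(t)^p\le K+K\,\mathbb E\,\Theta(t)^{p(3/2+\delta)}\qquad\text{for all }t\ge0.$$

*Proof.* Fix $G>1+\Theta(0)$ and let $\tau=\inf\{t:\Theta(t)\ge G\}\le G$. On $[0,\tau]$ we have $g,|y|,|h|\le G$ and $|b|\le G^{3/2}$. Fix an even $r$ and put
$$Q=G^{3r/2+1},\quad \mathcal I=\mathbb E\int_0^\tau|y|^{2r}dt,\quad \mathcal J=\mathbb E\int_0^\tau|v|^rdt,\quad R=y^*(\tau).$$
All constants below are independent of $G$.

*Step 1:* By (7) and Young's inequality, $\mathfrak LV_r\le-\kappa|v|^r+K(|y|^{2r}+G^{3r/2})$ on $[0,\tau]$. Hence, for every stopping time $\tau'\le\tau$,
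$$\mathbb EV_r(\tau')\le K(\mathcal I+Q),\qquad \mathcal J\le K(\mathcal I+Q).\tag{13}$$

*Step 2:* Choose an even $q\in[G^{1/4},G^{1/4}+2]$. By Lemma III.1(ii),
$$\mathfrak L(W_q^r)\le KW_q^{r-1}\big(G^{3/4}|y|^2+G^{3/2}|y|+G^{9/4}\big)\le KG^{3/4}\big(|y|^{2r}+G^{3r/2}\big).$$
Stopping when $|y|$ first reaches $s$ gives $\mathbb P(R\ge s)\le KG^{3/4}(\mathcal I+Q)s^{-2r}$. Integrate this tail bound and use $G^{3/4}\le Q^{1/(2r)}$ to get
$$\mathbb ER^{2r-1}\le K(\mathcal I+Q)^{1-1/(2r)}Q^{1/(2r)}.\tag{14}$$

*Step 3:* Let $\Lambda\ge1$. At times when $c_i>\Lambda|y_i|$, we have $|y_i|^{2r}\le\Lambda^{-r}|v_i|^r$. At the other times, $c_i\le\Lambda R$ and $|y_i|^{2r}\le KR^{2r-2}\dot c_i$. The integral of $\dot c_i$ over those times is at most $\Lambda R$, because $c_i$ is nondecreasing. Therefore
$$\mathcal I\le K\Lambda^{-r}\mathcal J+K\Lambda\,\mathbb ER^{2r-1}.$$
For a fixed large $\Lambda$, this together with (13) and (14) gives $\mathcal I\le KQ$.

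*Step 4:* On $[0,\tau]$ we have $|v|^r\le KGV_r$. Stop when $|v|$ first reaches $G^{3/2+\delta}$ and apply (13). Since $\Theta(t)<G$ implies $t\le\tau$, we obtain
$$\mathbb P\big(v^*(t)\ge G^{3/2+\delta}\big)\le\mathbb P(\Theta(t)\ge G)+KG^{2-r\delta}.$$
Take $r$ large, multiply by $G^{p(3/2+\delta)-1}$, and integrate over $G$. ∎

**Theorem IV.1.** Let $\phi(c)=c$. For all $\gamma\ge0$, all $p\ge0$ and all initial states,
$$\chi_p(\xi)\le-\min\{\gamma/2,\mu_p\},\qquad\chi_p(g)\le\beta_p,$$
$$\chi_p(u)\le\frac32\beta_{3p/2}-\frac\gamma2=\max\Big\{-\frac\gamma2,\ -\mu_p,\ \frac{\gamma-6\nu_{3p/2}}4\Big\}.\tag{15}$$
In particular, a.s. and m.s. consensus are exponential for every $\gamma>0$.

*Proof.* Let $p>0$. The first two bounds follow from (9), (10) and $|\xi|\le Ke^{-\gamma t/2}(|y|+|z|)$. Next,
$$\Theta(k)\le k+K\big(1+g+y^*+Z^{2/3}+\bar Z\big)(k).$$
By (10) and Lemma IV.1, $[v^*]_{p,a}<\infty$ whenever $a>(\frac32+\delta)\beta_{p(3/2+\delta)}$. Let $\delta\downarrow0$ and use (6) to obtain (15).

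These estimates control running suprema, so the same bounds hold for $\chi_0$. Letting $p\downarrow0$ proves the case $p=0$. The last assertion follows from $\mu_0\ge\mu_2>0$. ∎

### B. Sharpness of the rates and the two thresholds

In this subsection $\phi(c)=c$ and $x(0)=\theta x^0$ with $\theta\ge1$. The graph, $\gamma$ and $c(0)$ are fixed, and constants may depend on $x^0$. Fix an agent $i$ that has a neighbor, so that the map $x(0)\mapsto\xi_i(0)$ is onto.

**Lemma IV.2.** Let $p=0$ or $p\ge1$. Let $(\zeta,\sigma)$ be either $(z_i,\gamma/2-\mu_p)$ or $(\bar z_i,\gamma/2-\nu_p)$, and suppose that $\sigma>0$ and $\sigma\ge\beta_p$. For Lebesgue almost every $x^0$:

(i) if $p\ge1$, then $\inf_ke^{-\sigma k}\|\zeta(k)\|_p>0$ for all large $\theta$;

(ii) if $p=0$, then $\mathbb P(\liminf_kk^{-1}\log|\zeta(k)|\ge\sigma)\to1$ as $\theta\to\infty$.

*Proof.* We treat $z_i$. For $\bar z_i$, replace $\Psi$ by $\bar\Psi$. Write $\zeta(0)=\theta\zeta^0$. In both cases
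$$|\zeta(k+1)-\Psi(k+1,k)\zeta(k)|\le\eta_k.$$
Take $p'=p$ in (i). In (ii), take $p'>0$ so small that $\beta_{p'}<5\sigma/4$. By (11),
$$\|\eta_k\|_{p'}\le K\theta^{1/2}e^{5\sigma k/8}.\tag{16}$$

(i) We construct an invariant seminorm, in the spirit of the extremal norms of [15]. For $0<s<1$, define a norm by
$$\mathsf n_s(\mathsf z)^p=\sum_{k\ge0}s^ke^{-p\sigma k}\,\mathbb E|\Psi(k,0)\mathsf z|^p.$$
By Lemma II.1, the series converges and $\max_{|\mathsf z|=1}\mathsf n_s(\mathsf z)\to\infty$ as $s\uparrow1$. Also,
$$\mathsf n_s(\mathsf z)^p=|\mathsf z|^p+se^{-p\sigma}\,\mathbb E\,\mathsf n_s(\Psi(1,0)\mathsf z)^p.$$
Divide $\mathsf n_s$ by its maximum on the unit sphere and take a subsequential limit by the Arzelà–Ascoli theorem. This yields a nonzero seminorm $\mathsf n\le|\cdot|$ with $\|\mathsf n(\Psi(1,0)\mathsf z)\|_p=e^\sigma\mathsf n(\mathsf z)$. By independence and Minkowski's inequality,
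$$\|\mathsf n(\zeta(k+1))\|_p\ge e^\sigma\|\mathsf n(\zeta(k))\|_p-\|\eta_k\|_p.$$
With (16), this gives $e^{-\sigma k}\|\zeta(k)\|_p\ge\theta\,\mathsf n(\zeta^0)-K\theta^{1/2}$. Since $\mathsf n(\zeta^0)>0$ for $x^0$ outside a proper subspace, (i) follows.

(ii) For products of i.i.d. invertible matrices with integrable logarithmic norms and inverse norms, the Oseledets theorem [13] provides a random unit vector whose growth exponent is that of the smallest singular value. Apply it to the matrices $\Psi(k+1,k)^{-T}$. We get a unit vector $\ell$, depending only on $w$, such that $\ell_k=\Psi(k,0)^{-T}\ell$ satisfies $k^{-1}\log|\ell_k|\to-\sigma$ a.s.

Since $\ell_{k+1}^T\Psi(k+1,k)=\ell_k^T$, we have pathwise
$$\inf_k|\ell_k^T\zeta(k)|\ge\theta|\ell^T\zeta^0|-\Big(\sup_je^{3\sigma j/4}|\ell_{j+1}|\Big)\sum_je^{-3\sigma j/4}\eta_j.$$
The supremum is a.s. finite and does not depend on $\theta$. By (16), the sum divided by $\theta$ tends to zero in probability. By Fubini's theorem, $\ell^T\zeta^0\ne0$ a.s. for almost every $x^0$. Thus the infimum is positive with probability tending to one. On that event, $|\zeta(k)|$ is at least a positive multiple of $|\ell_k|^{-1}$. ∎

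**Theorem IV.2.** Let $\phi(c)=c$, $\gamma\ge0$ and $x(0)=\theta x^0$. For Lebesgue almost every $x^0$, the following statements hold.

(i) If $\gamma>2\mu_0$, then $\mathbb P(\chi_0(\xi)=-\mu_0)\to1$ as $\theta\to\infty$. If $\gamma>2\mu_2$, then $\chi_2(\xi)=-\mu_2$ for all large $\theta$.

(ii) If $C_{12}\neq0$ and $\gamma>6\nu_0-4\mu_0$, then, with probability tending to one as $\theta\to\infty$,
$$\lim_{t\to\infty}\tfrac1t\log g(t)=\frac\gamma2-\nu_0,\qquad\chi_0(u)=\frac{\gamma-6\nu_0}4.$$

(iii) If $C_{12}\neq0$ and $\gamma>\max\{2\nu_3,\,6\nu_3-4\mu_2\}$, then, for all large $\theta$,
$$\liminf_{t\to\infty}e^{-(\gamma/2-\nu_3)t}\|g(t)\|_3>0,\qquad\chi_2(u)=\frac{\gamma-6\nu_3}4.$$

*Proof.* Part (i) follows from Theorem IV.1, Lemma IV.2 with $\zeta=z_i$, and $|\xi|\ge\kappa e^{-\gamma t/2}|z_i|$.

Put $p=0$ in (ii) and $p=3$ in (iii). In both cases the hypothesis gives
$$\beta_p=\frac\gamma2-\nu_p>\max\Big\{0,\frac{\gamma-2\mu_{2p/3}}3\Big\}.\tag{17}$$
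So Lemma IV.2 applies to $\bar z_i$ with $\sigma=\beta_p$. It remains to transfer the growth of $\bar z_i$ to the gains and then to the input.

*Step 1:* Define
$$O_k=\Big(\int_k^{k+1}|H\bar\Psi(t,k)\bar z_i(k)|^2dt\Big)^{1/2}.$$
Suppose that $H\bar\Phi(t)\mathsf z=0$ on $[0,1]$ a.s. The drift and diffusion coefficients of this process then vanish, so the same identity holds with $H\bar A$ or $H\bar C$ in place of $H$. By induction, $H$ annihilates the smallest subspace that contains $\mathsf z$ and is invariant under $\bar A$ and $\bar C$. The maximality of $\mathcal N$ forces $\mathsf z=0$.

Consequently $\mathbb E(O_k^2\mid\mathcal F_k)\ge\kappa|\bar z_i(k)|^2$. Also $\mathbb E(O_k^4\mid\mathcal F_k)\le K|\bar z_i(k)|^4$. The Paley–Zygmund inequality gives
$$\mathbb P\big(O_k\ge\kappa|\bar z_i(k)|\ \big|\ \mathcal F_k\big)\ge\kappa.\tag{18}$$

*Step 2:* Apply the Itô formula to $\psi|y|^2$ on $[k,k+2]$, where $\psi(t)=\min\{1,k+2-t\}$. By (4) and (6),
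$$\int_k^{k+1}|h|^2dt\le K\big(g^2+g^{1/2}Z\big)(k+2)+|M_k|,\qquad M_k=2\int_k^{k+2}\psi\,y^Th\,dw.$$
Since $H\bar z_i=h_i-C_{11}y_i$, Young's inequality yields
$$O_k\le K\big(g(k+2)+E_k\big),\qquad E_k=Z(k+2)^{2/3}+|M_k|^{1/2}+\eta_k.\tag{19}$$

We claim that
$$\chi_p(E)\le\max\Big\{\frac{\gamma-2\mu_{2p/3}}3,\ \frac34\beta_p\Big\}<\beta_p.\tag{20}$$
The strict inequality is a consequence of (17). To prove the first one, let $p>0$ be arbitrary and let $a$ exceed the maximum. Lemma III.3 and (10) give
$$[Z]_{2p/3,\,3a/2}\le K\big(\varrho+[g]_{p,3a}^{1/2}\big)<\infty.$$
BDG and Hölder's inequality give
$$\big\||M_k|^{1/2}\big\|_p\le K\|g(k+2)\|_p^{1/4}\|h^*(k+2)\|_p^{1/2},$$
whose exponent is at most $3\beta_p/4$ by (10). The term $\eta_k$ is covered by (11). The case $p=0$ follows from the Borel–Cantelli lemma and $p\downarrow0$.

*Step 3:* In case (iii), Lemma IV.2 and (18) give $\inf_ke^{-\beta_3k}\|O_k\|_3>0$. By (19), (20) and the monotonicity of $g$, the assertion on $\|g\|_3$ follows.

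In case (ii), (18) and the Borel–Cantelli lemma show that a.s., for all large $k$, the interval $[k-\sqrt k,k]$ contains an integer $j$ with $O_j\ge\kappa|\bar z_i(j)|$. On the event of Lemma IV.2(ii), we then obtain $\liminf_tt^{-1}\log g(t)\ge\beta_0$ from (19), (20) and monotonicity. Theorem IV.1 supplies the matching upper bound.

*Step 4:* By (3), $e^{\gamma t}|u_j|^2=c_j^2\dot c_j$ for each agent $j$. Hence
$$\int_0^te^{\gamma s}|u(s)|^2ds=\frac13\sum_j\big(c_j(t)^3-c_j(0)^3\big)\ge\kappa g(t)^3-K.\tag{21}$$
Since $\beta_p>0$, this forces $\chi_0(u)\ge(3\beta_0-\gamma)/2$ in case (ii). Taking expectations, it forces $\chi_2(u)\ge(3\beta_3-\gamma)/2$ in case (iii). These bounds match (15). ∎

We can now answer the question of the Introduction.

**Theorem IV.3.** Suppose that the graph contains a directed spanning tree and that (2) has a solution $P>0$. Consider the protocol (3) with $\phi(c)=c$ and $\gamma>0$.

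(i) If $\gamma<6\nu_0$, then $u(t)\to0$ exponentially a.s. for every initial state.

(ii) If $\gamma>6\nu_0$, then for almost every $x^0$ the probability that $u$ is unbounded, starting from $x(0)=\theta x^0$, tends to one as $\theta\to\infty$.

(iii) The energy $\mathbb E\int_0^\infty|u|^2dt$ is finite for every initial state if and only if $\gamma<6\nu_3$.

*Proof.* Part (i) and sufficiency in (iii) follow from (15). Part (ii) follows from Theorem IV.2(ii).

Now let $\gamma\ge6\nu_3$. Since $\gamma>0$ and $\mu_2>0$, Theorem IV.2(iii) applies. As $3(\gamma/2-\nu_3)\ge\gamma$, it gives $\liminf_te^{-\gamma t}\mathbb Eg(t)^3>0$ for suitable initial states. If the energy were finite, (21) and dominated convergence would give $e^{-\gamma t}\mathbb Eg(t)^3\to0$, a contradiction. ∎

**Remark IV.1.** By Lemma II.1, $6\nu_0\ge3/\lambda_{\max}(P)$. The admissible range for a pathwise bounded input therefore extends at least twice as far as in [1], and it is valid for directed graphs. Both thresholds are infinite exactly when $C_{12}=0$, that is, when $C$ maps $\ker(B^TP)$ into itself. This includes all deterministic agents.

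**Remark IV.2.** The following heuristic, which is not used in the proofs, explains the number six. A large gain $c$ suppresses a drift disturbance by the factor $c^{-1}$, but a white noise disturbance only by $c^{-1/2}$. Thus $\dot c\approx|\bar z|^2/c$, so that $c\approx|\bar z|\approx e^{(\gamma/2-\nu_0)t}$. The input then has size $c^{1/2}e^{-\nu_0t}=e^{(\gamma-6\nu_0)t/4}$.

### C. Removal of the thresholds by the logarithmic gain

**Theorem IV.4.** Let $\phi(c)=\log(1+c)$. For all $\gamma\ge0$, all $p\ge0$ and all initial states,
$$\max\{\chi_p(\xi),\chi_p(u)\}\le-\min\{\gamma/2,\mu_p\}.$$
In particular, for every $\gamma>0$ the input tends to zero a.s. and has finite expected energy.

*Proof.* The bound on $\xi$ follows from (9), as in Theorem IV.1. For every $\delta>0$ we have $|u|\le K_\delta g^\delta|\xi|$. Since (9) gives $\chi_0(g)\le2\alpha_1$, letting $\delta\downarrow0$ proves the case $p=0$.

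For $p>0$, take $p'>p$ and define $p''$ by $1/p=1/p'+1/p''$. If $2\delta p''\le1$, Hölder's inequality gives $\|u\|_p\le K_\delta\|g^{1/2}\|_1^{2\delta}\|\xi\|_{p'}$. Hence
$$\chi_p(u)\le2\delta\alpha_1-\min\{\gamma/2,\mu_{p'}\}.$$
Let $\delta\downarrow0$ and then $p'\downarrow p$. ∎

## V. Examples

The examples are evaluated analytically and apply on every graph with a spanning tree. For the first two, let
$$A=\begin{bmatrix}0&0\\0&-a\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}0&\epsilon\\0&s\end{bmatrix},\qquad s^2<2a.$$
Then
$$P=\operatorname{diag}\Big(1,\frac{1+\epsilon^2}{2a-s^2}\Big),\qquad\mu_p=a+\frac{(1-p)s^2}2.$$
We have $\nu_p=\mu_p$ if $\epsilon\ne0$, and $\nu_p=\infty$ if $\epsilon=0$.

### A. The constant 3 is optimal

Take $a=1/2$ and $s=0$. For every $\epsilon\ne0$, the pathwise threshold is
$$6\nu_0=3=\frac{3(1+\epsilon^2)}{\lambda_{\max}(P)}.$$
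So the constant $3$ in Remark IV.1 cannot be increased. For $\epsilon=0$ there is no threshold. An arbitrarily weak noise therefore lowers the threshold from infinity to $3$.

### B. Exponential consensus with infinite expected energy

Take $a=3$, $s=2$ and $\epsilon=1$. Then $P=I_2$, $\nu_0=5$, $\mu_2=1$ and $\nu_3=-1$. In the window $1\le\gamma<3/2$ of [1], consensus is exponential in both senses and $u\to0$ a.s. Nevertheless, for every $\gamma\ge0$, almost every $x^0$ and all large $\theta$, Theorem IV.2(iii) gives
$$\limsup_{t\to\infty}\tfrac1t\log\mathbb E|u(t)|^2=3+\frac\gamma2.$$
With the logarithmic gain, the same exponent is at most $-\min\{\gamma,2\}$.

### C. The agents simulated in [1]

Here
$$A=\begin{bmatrix}-0.5&0.1\\0&-20\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}0&0\\0&6.5\end{bmatrix}.$$
Equation (2) gives $0<P_{12}/P_{22}<0.01$. Hence $C_{12}\ne0$, $C_{22}=0$ and
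$$\mu_p=\nu_p=0.5+0.1P_{12}/P_{22}\in(0.5,\,0.501).$$
The guaranteed consensus rate saturates at $\gamma\approx1.0$, essentially the largest value simulated in [1]. Both input thresholds lie at $\gamma\approx3.0$.

## VI. Conclusion

For the exponentially weighted protocol, the guaranteed consensus rate increases with $\gamma$ until it reaches the rate of the zero dynamics. Consensus persists beyond that point, although the gains can diverge. The input is limited pathwise by the threshold $6\nu_0$ and in expected energy by the threshold $6\nu_3$. Both limits are caused by the noise, and a logarithmic gain removes them.

Three points are left open. The pathwise boundary case $\gamma=6\nu_0$ is not decided. The lower bounds are proved only for large initial states in almost every direction. For $\gamma\le2\mu_0$ we show that the gains grow subexponentially a.s., but not that they converge.

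## References

[1] X. Hou, X. Zong, and Y. He, "Fully distributed consensus control for stochastic multi-agent systems under undirected and directed topologies," arXiv:2603.13862, 2026.

[2] Z. Li, W. Ren, X. Liu, and M. Fu, "Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[3] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] Z. Sun, A. Rantzer, Z. Li, and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[5] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free δ-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

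[6] H. Logemann, "Adaptive exponential stabilization for a class of nonlinear retarded processes," *Math. Control Signals Systems*, vol. 3, pp. 255–269, 1990.

[7] A. Ilchmann and H. Logemann, "High-gain adaptive stabilization of multivariable linear systems – revisited," *Systems Control Lett.*, vol. 18, 1992.

[8] Y. Song, K. Zhao, and M. Krstic, "Adaptive control with exponential regulation in the absence of persistent excitation," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[9] H. Crauel, I. Matsikis, and S. Townley, "Noise assisted high-gain stabilization: Almost surely or in second mean," *SIAM J. Control Optim.*, vol. 42, 2003.

[10] B. Li et al., "Fully distributed consensus tracking of stochastic nonlinear multiagent systems with Markovian switching topologies via intermittent control," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 52, 2022.

[11] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

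[12] M. Ait Rami and X. Y. Zhou, "Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[13] L. Arnold, *Random Dynamical Systems*. Springer, 1998.

[14] L. Arnold, "A formula connecting sample and moment stability of linear stochastic systems," *SIAM J. Appl. Math.*, vol. 44, 1984.

[15] V. Yu. Protasov, "Extremal $L_p$-norms of linear operators and self-similar functions," *Linear Algebra Appl.*, vol. 428, 2008.
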